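# The Exact Width That Removes Spurious Valleys from Trace Norm Learning of Large Cubic Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor trace norm regularization can be attacked by local search over $t$ rank-1 factors. This surrogate is known to have no spurious valleys once $t$ exceeds the number of entries. We determine how far that bound can be lowered for large cubic tensors. For order $K\ge3$ and all dimensions equal to $d$, let
$$N=d^K-K\binom d2 .$$
For every nonnegative differentiable convex loss there are no spurious valleys when $t>N$. If $d$ is large enough in terms of $K$, this is exact. Every width $t\le N$ admits a nondegenerate spurious local minimum for a denoising loss, and also for a quadratic loss whose regularized optimum has rank one. Up to width $(1-O(1/d))d^K$, a single example can combine a rank-1 optimum, a condition number arbitrarily close to one, and an arbitrarily bad local minimum. The main ingredient is a tensor whose multilinear form has $N$ linearly independent local maxima of exactly equal height.

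## 1 Introduction

Low-rank models are attractive because their factors are much smaller than the arrays they represent. Convex regularizers such as the trace norm are therefore often optimized in factored form, in the tradition of Burer and Monteiro [2]. The price is nonconvexity, and the usual remedy is to carry more factors than the solution needs.

Cheng, Yu, Zhang, Xing and Schuurmans [1] applied this strategy to the tensor trace norm. Their variational formula [1, Theorem 2] expresses the norm through $t\ge\prod_kd_k$ factors. Their algorithm runs local search on the resulting surrogate at much smaller $t$, in the expectation that it still resembles the convex problem. Haeffele and Vidal [3] proved that when $t>\prod_kd_k$, a nonincreasing path leads from any point to a global minimizer. Both bounds come from counting dimensions as in Carathéodory's theorem. The same count remains the bound on the nuclear rank [4] in recent work [5].

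For matrices, much is known about the number of factors that local search needs [6–10]. For tensors, bad local minima of an unregularized symmetric objective appear in [11], but we know of no published lower bound matching [3].

In this paper we find the exact answer for large cubic formats. Orthogonal symmetry saves $K\binom d2$ factors (Section 4.1), and no further factor can be saved (Section 4.2). The resulting number $N$ is the dimension of the *critical space* of a generic tensor. Draisma, Ottaviani and Tocino [12] showed that the complex critical rank-1 tensors span this space. We need a spanning set whose members are real, are local maxima, and share one critical value. We obtain it by perturbing a Gaussian tensor (Section 4.3). The examples are nonconstructive, and we do not estimate how large $d$ must be.

## 2 Preliminaries

We work in $\mathbb R^{d_1\times\cdots\times d_K}$, of dimension $D=\prod_kd_k$. The format is *cubic* if every $d_k=d$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $H_{(k)}$ for the mode-$k$ unfolding. An *atom* is a tensor $a=x_1\otimes\cdots\otimes x_K$ with unit vectors $x_k$. The trace and spectral norms are
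$$\|W\|_{\rm tr}=\min\Big\{\sum_i\sigma_i: W=\sum_i\sigma_ia_i,\ \sigma_i\ge0\Big\},\qquad \|H\|_{\rm sp}=\max_a\langle H,a\rangle .$$

Let $P_a$ be the orthogonal projector onto $T_a=\sum_k x_1\otimes\cdots\otimes\mathbb R^{d_k}\otimes\cdots\otimes x_K$. Near $a$ we use the chart
$$a(v)=\bigotimes_k\frac{x_k+v_k}{|x_k+v_k|},\qquad v_k\perp x_k. \tag{1}$$
At $v=0$, the function $\langle H,a(v)\rangle$ has a gradient of norm $|P_aH-\langle H,a\rangle a|$ and Hessian
$$\Lambda_a(H)-\langle H,a\rangle I. \tag{2}$$
Here $\Lambda_a(H)$ has zero diagonal blocks. Its $(k,l)$ block is $H$ contracted with all $x_j$, $j\ne k,l$, and restricted to $x_k^\perp\times x_l^\perp$.

An atom is *critical with value $c$* if $P_aH=ca$. It is a *peak of height $c$* if, in addition, (2) is negative definite.

## 3 Factorized Tensor Learning

Throughout, $\ell\ge0$ is convex and differentiable, and $\lambda>0$. The convex problem is to minimize
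$$f(W)=\ell(W)+\lambda\|W\|_{\rm tr}.$$
For $\theta=(u_{ik})_{i\le t,\,k\le K}$, put
$$W(\theta)=\sum_{i=1}^tu_{i1}\otimes\cdots\otimes u_{iK},\qquad R(\theta)=\frac1K\sum_{i,k}|u_{ik}|^K.$$
We call $(u_{i1},\dots,u_{iK})$ the $i$-th factor. The surrogate of width $t$ [1, Eq. (14)] is
$$F_t(\theta)=\ell(W(\theta))+\lambda R(\theta).$$
The arithmetic-geometric mean (AM-GM) inequality gives $F_t(\theta)\ge f(W(\theta))$. We describe obstacles to local search by a variant of the notion in [15].

**Definition 1.** A *valley* is a connected component of a set $\{F_t<c\}$. It is *spurious* if it contains no global minimizer of $F_t$. A *trap* is a nonglobal local minimizer of $F_t$ with positive definite Hessian.

Every trap lies in a spurious valley. If there are no spurious valleys, every point is joined to a global minimizer by a path that exceeds the starting value by arbitrarily little.

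## 4 The Width Threshold

The group $G=\prod_kO(d_k)$ acts on tensors and preserves atoms. Define
$$N=D-\text{(largest dimension of a $G$-orbit)}.$$
For matrices, $N=\min(d_1,d_2)$. For cubic formats with $K\ge3$,
$$N=N(d)=d^K-K\binom d2.$$
To see this, let skew-symmetric matrices $\xi_1,\dots,\xi_K$ act infinitesimally on $\sum_ie_i^{\otimes K}$. The entry of the result with index $j$ in mode $k$ and $i\ne j$ in all other modes is $(\xi_k)_{ji}$. Hence this orbit has dimension $\dim G$.

### 4.1 Saving factors by symmetry

**Theorem 1.** *Consider any format with $K\ge2$.*

*(a) If $t>N$, every valley of $F_t$ contains a point where $F_t=\min f$. If $\ell$ depends only on $m$ linear measurements, then $t>\min(m,N)$ suffices.*

*(b) Every tensor $X$ has a factorization $X=W(\theta)$ of width $N$ with $R(\theta)=\|X\|_{\rm tr}$.*

The proof, in Appendix A, gives the factors slightly different penalties. At a minimizer, the penalty of each nonzero factor must be a critical value of a single tensor. Critical values depend only on its orbit, so at most $N$ of them can be prescribed generically.

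### 4.2 A matching lower bound

**Theorem 2.** *For each $K\ge3$ there is $d_0(K)$ such that the following holds in the cubic format, for all $d\ge d_0(K)$, $\lambda>0$ and $1\le t\le N(d)$.*

*(a) For each $m$ with $t\le m\le D$, there are an orthogonal projector $P$ of rank $m$ and a tensor $X$ such that $F_t$ has a trap for $\ell(W)=\frac12|P(W-X)|^2$.*

*(b) There is a strongly convex quadratic loss for which the minimizer of $f$ has rank one and $F_t$ has a trap.*

The case $m=D$ of (a) is denoising. For these formats, Theorems 1 and 2 show that spurious valleys can occur **if and only if** $t\le d^K-K\binom d2$. With $m$ measurements the threshold is exactly $\min(m,N)$.

Giving up an $O(1/d)$ fraction of the width makes the example more severe.

**Theorem 3.** *Let $K\ge3$, $d>d_0(K)$, $1\le t\le N(d-1)$, and $\lambda,\varepsilon,M>0$. In the cubic format there is a quadratic loss, with Hessian of condition number at most $1+\varepsilon$, such that the minimizer of $f$ has rank one and $F_t$ has a trap of value at least $M\cdot\min f$.*

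### 4.3 Many peaks at one height

Appendix A derives both lower bounds from the next result.

**Theorem 4.** *For $K\ge3$ and $d\ge d_0(K)$, some cubic tensor $H$ with $\|H\|_{\rm sp}>1$ has $N(d)$ linearly independent peaks of height $1$.*

To construct it, we draw a Gaussian tensor and weight its atoms by how nearly they are critical at a chosen height. We compute the covariance of this weighted family to vanishing error in operator norm. It is bounded below on the critical space of [12, 16], apart from the direction of the tensor itself, which the mean controls. We can therefore select $N$ robustly independent approximate peaks. A tiny perturbation then makes them exact and equalizes their heights. Appendices B–D give the details.

The argument draws on the second moment method for critical points of spin glasses [13], and on Hermite expansions of likelihood ratios as in [17]. Dartois and McKenna [14] studied critical points of the same Gaussian model by first moments. Our weights avoid Hessian determinants, so their second moment has a closed form.

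## 5 Comparisons with the Matrix Case

Three properties help in matrix factorization, and each fails to help here.

- **A well-conditioned loss with a low-rank optimum.** For matrices this excludes spurious minima at widths comparable to the optimal rank [8–10]. In Theorem 3 the optimal rank is one, yet traps persist to width $(1-o(1))d^K$.
- **Few measurements.** Smooth semidefinite programs with $m$ constraints and generic cost need width only about $\sqrt{2m}$ [6], which is essentially sharp [7]. Theorem 2(a) shows there is no such saving for $F_t$.
- **Generic data.** Traps survive small changes of $X$, by the implicit function theorem.

These results concern local search at fixed width. They do not contradict the approximation guarantee of [1], which comes from the oracle that supplies new atoms.

## 6 Conclusion

For large cubic tensors of order at least three, the factorized trace norm surrogate is guaranteed to be free of spurious valleys exactly when its width exceeds $d^K-K\binom d2$. We leave open the exact threshold for small or unequal dimensions. We also do not know whether Theorem 1(b) is sharp, since our peaks are local rather than global maxima.

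## References

[1] H. Cheng, Y. Yu, X. Zhang, E. Xing, and D. Schuurmans. Scalable and sound low-rank tensor learning. In *AISTATS*, 2016.

[2] S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 2003.

[3] B. Haeffele and R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540.

[4] S. Friedland and L.-H. Lim. Nuclear norm of higher-order tensors. *Mathematics of Computation*, 2018.

[5] R. Chen, N. Zhang, and B. Jiang. Tensor nuclear norm minimization with linear constraints. arXiv:2609.33219.

[6] N. Boumal, V. Voroninski, and A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. In *NIPS*, 2016.

[7] I. Waldspurger and A. Waters. Rank optimality for the Burer–Monteiro factorization. arXiv:1812.03046.

[8] R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.

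[9] W. Ouyang, T. K. Pong, and M.-C. Yue. Burer–Monteiro factorizability of nuclear norm regularized optimization. arXiv:2505.00349.

[10] A. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

[11] X. Wang, C. Wu, J. Lee, T. Ma, and R. Ge. Beyond lazy training for over-parameterized tensor decomposition. In *NeurIPS*, 2020.

[12] J. Draisma, G. Ottaviani, and A. Tocino. Best rank-$k$ approximations for tensors: generalizing Eckart–Young. arXiv:1711.06443.

[13] E. Subag. The complexity of spherical $p$-spin models: a second moment approach. *Annals of Probability*, 2017.

[14] S. Dartois and B. McKenna. Injective norm of real and complex random tensors I. arXiv:2404.03627.

[15] L. Venturi, A. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.

[16] G. Ottaviani and R. Paoletti. A geometric perspective on the singular value decomposition. *Rend. Istit. Mat. Univ. Trieste*, 2015.

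[17] D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[18] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[19] A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 2016.

[20] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[21] A. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468.

## A Proofs of Theorems 1–3

**Lemma 1.** *The tuples in $\mathbb R^{N+1}$ whose entries are all critical values of one tensor form a null set. The same holds in $\mathbb R^{m+1}$ if the tensor is confined to a fixed subspace of dimension $m$.*

*Proof.* Since $G$ is compact, there is an invariant polynomial map $\pi$ that separates its orbits. The differential of $\pi$ vanishes along orbits. Its rank is therefore at most $N$ on the dense set of points with orbits of largest dimension, and hence everywhere. So the image of $\pi$ has semialgebraic dimension at most $N$.

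By the semialgebraic Sard theorem [18], each $H$ has finitely many critical values, and they depend only on $\pi(H)$. The semialgebraic set of pairs $(\pi(H),c)$, with $c$ a tuple of critical values of $H$, thus has dimension at most $N$. So does its projection onto $c$. For the second claim use the pairs $(H,c)$. ∎

*Proof of Theorem 1.* Let $\mathcal U$ be a component of $\{F_t<c_0\}$. It is open and bounded, and $F_t=c_0$ on its boundary.

Multiply the penalty of factor $i$ by $c_i$. By Lemma 1, we can take $c$ arbitrarily close to $(1,\dots,1)$ so that no $N+1$ of its coordinates are critical values of one tensor. For $c$ close enough, a minimizer $\theta^c$ of the modified objective over $\overline{\mathcal U}$ lies in $\mathcal U$.

Put $H=-\nabla\ell(W(\theta^c))/\lambda$. Stationarity says that contracting $H$ with all $u_{ij}$, $j\ne k$, gives $c_i|u_{ik}|^{K-2}u_{ik}$. Pairing with $u_{ik}$ shows that $|u_{ik}|$ does not depend on $k$. So each factor either vanishes or normalizes to a critical atom of $H$ with value $c_i$. Hence at most $N$ factors are nonzero. If $\ell$ depends on $m$ measurements, $H$ lies in their span, and we can replace $N$ by $\min(m,N)$.

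Let $c\to(1,\dots,1)$ and take a limit point $\theta$. It minimizes $F_t$ over $\overline{\mathcal U}$, so it lies in $\mathcal U$ and is a local minimizer. It obeys the same bound on nonzero factors, and so has a zero factor.

We finish with the argument of [3]. Now write $W=W(\theta)$ and $H=-\nabla\ell(W)/\lambda$. Replacing the zero factor by $s^{1/K}(x_1,\dots,x_K)$ changes $F_t$ by $\lambda s(1-\langle H,a\rangle)+o(s)$, so $\|H\|_{\rm sp}\le1$. Stationarity gives $\langle H,W\rangle=R(\theta)$. By convexity, every $V$ satisfies
$$f(V)\ge\ell(W)-\lambda\langle H,V-W\rangle+\lambda\|V\|_{\rm tr}\ge F_t(\theta).$$
This proves (a), and also $\min F_N=\min f$.

For (b), take $\ell(V)=|V-X|^2$. We obtain $\theta_\lambda$ of width $N$ with $|W(\theta_\lambda)-X|^2+\lambda R(\theta_\lambda)\le\lambda\|X\|_{\rm tr}$. These points are bounded, and any limit point as $\lambda\to0$ is the required factorization. ∎

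**Lemma 2.** *Let $a_1,\dots,a_t$ be linearly independent peaks of $H$ of height $1$, and let $W=\sum_i\sigma_ia_i$ with $\sigma_i>0$. Suppose $\ell$ is a convex quadratic with $\nabla\ell(W)=-\lambda H$, whose Hessian is positive definite on $\operatorname{span}\{a_i\}$. Then the corresponding factorization $\theta$ with $|u_{ik}|=\sigma_i^{1/K}$ is a local minimizer of $F_t$ with positive definite Hessian.*

*Proof.* Describe a nearby $\theta'$ by its atoms $a_i'$ and norms $\rho_{ik}$. Put $\sigma_i'=\prod_k\rho_{ik}$ and $W'=W(\theta')$. Since $R(\theta)=\langle H,W\rangle$,
$$\begin{aligned}F_t(\theta')-F_t(\theta)={}&\big[\ell(W')-\ell(W)-\langle\nabla\ell(W),W'-W\rangle\big]\\&+\lambda\sum_i\sigma_i'\big(1-\langle H,a_i'\rangle\big)+\lambda\sum_i\Big(\frac1K\sum_k\rho_{ik}^K-\sigma_i'\Big).\end{aligned}$$
All three terms vanish at $\theta$ and are nonnegative nearby.

Consider a direction in the kernel of all three Hessians. By the second term it fixes every atom to first order. By the third it changes $\rho_{i1},\dots,\rho_{iK}$ equally. By the first it satisfies $\sum_i\dot\sigma_ia_i=0$, so all $\dot\sigma_i=0$. The direction is therefore zero. ∎

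*Proof of Theorem 2.* Take $H$ and $t$ of its peaks from Theorem 4. Let $a_*$ attain $\|H\|_{\rm sp}=1+b$, where $b>0$. Put $W=\delta\sum_ia_i$ for small $\delta>0$.

(a) Choose $P$ of rank $m$ whose range contains $H$ and $a_2-a_1,\dots,a_t-a_1$. Suppose $P$ annihilates $V=\sum_ic_ia_i$. Then $\sum_ic_i=\langle H,V\rangle=0$, so $V$ is in the range of $P$, and $V=0$. Lemma 2 thus applies with $X=W+\lambda H$.

As $\delta\to0$, the value of this local minimum tends to $\lambda^2|H|^2/2$. The single term $\lambda b\,a_*$ has limiting value at most $\lambda^2(|H|^2-b^2)/2$. For small $\delta$ we therefore have a trap.

(b) By scaling the loss, assume $\lambda=1$. Put $p=a_*-W$ and $p'=H-a_*$. As $\delta\to0$ we have $\langle p,p'\rangle\to b$. For small $\delta$, the operator
$$A=\frac{p'p'^\top}{\langle p,p'\rangle}+I-\frac{pp^\top}{|p|^2}$$
is positive definite and satisfies $Ap=p'$.

Let $\ell(V)=\frac12\langle V-X,A(V-X)\rangle$ with $X=a_*+A^{-1}a_*$. Then $-\nabla\ell(a_*)=a_*$, which is a subgradient of the trace norm at $a_*$. So $a_*$ is the unique minimizer of $f$. Also $\nabla\ell(W)=-H$. Lemma 2 gives a local minimum of value at least $f(W)>f(a_*)=\min F_t$. ∎

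*Proof of Theorem 3.* Again assume $\lambda=1$. Take $H_0$ and $a_1,\dots,a_t$ from Theorem 4 in dimension $d-1$. Set
$$W=\sum_ia_i,\qquad a_*=e_d^{\otimes K},\qquad H=H_0+(1+s)a_*.$$
Since $K\ge3$, the new term contributes nothing to the value, gradient or Hessian at $a_i$. In the new directions, (2) equals $-I$. So the $a_i$ are peaks of $H$ of height $1$.

Put $p=sa_*-W$ and $p'=H-a_*$. The difference $p'-p=H_0+W$ is nonzero and independent of $s$. Let $O$ be a symmetric orthogonal map taking the direction of $p$ to that of $p'-p$, and put $A=I+(|p'-p|/|p|)\,O$. Then $Ap=p'$, and $\|A-I\|\to0$ as $s\to\infty$.

Use the quadratic loss above with $X=sa_*+A^{-1}a_*$. As before, $sa_*$ minimizes $f$ and $\nabla\ell(W)=-H$. We have $\min f=s+O(1)$, whereas the local minimum from Lemma 2 has value at least
$$\ell(W)=\tfrac12\langle H,A^{-1}H\rangle=(\tfrac12+o(1))s^2.$$
Taking $s$ large completes the proof. ∎

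## B Proof of Theorem 4

From now on $K\ge3$ is fixed, $d\to\infty$, and $H$ has independent standard normal entries. The symbols $o_P$ and $O_P$ denote convergence to zero and boundedness in probability. For a constant $\gamma$, set
$$E=\gamma\sqrt d,\qquad\eta=D^{-10},\qquad\tau=1-\eta^2.$$
Let $L_a=L_a(H)$ be the density of $\mathcal N(Ea,I-\tau P_a)$ relative to $\mathcal N(0,I)$. It is a bounded function of $H$. With $da$ the uniform probability measure on the product of spheres, define
$$Z=\int L_a\,da,\quad\mu(B)=\sqrt D\int L_a\langle B,a\rangle\,da,\quad S(B,B')=D\int L_a\langle B,a\rangle\langle B',a\rangle\,da.$$

**Lemma 3.** *There is $\gamma_1>2\sqrt{K-1}$ such that the following holds for each fixed $\gamma\in(2\sqrt{K-1},\gamma_1)$. We have $Z=1+o_P(1)$. Uniformly over unit tensors $B\perp H$, we have $\mu(B)=O_P(1)$ and*
$$S(B,B)-\mu(B)^2=1+\sum_k\Big[(\gamma^2-\tau)|M_k|^2+\gamma^2\operatorname{tr}(M_k^2)\Big]+o_P(1), \tag{3}$$
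*where $M_k=d^{-(K-1)/2}H_{(k)}B_{(k)}^\top$.*

Appendices C and D prove this lemma. To deduce Theorem 4, fix $2\sqrt{K-1}<\gamma_0<\gamma<\gamma'<\gamma_1$.

**Step 1: the weight sits on approximate peaks.** Call $a$ *good* if
$$|P_aH-Ea|\le d\eta\qquad\text{and}\qquad\|\Lambda_a(H)\|\le\gamma_0\sqrt d.$$
Under $\mathcal N(Ea,I-\tau P_a)$, the variable $|P_aH-Ea|^2/\eta^2$ is chi-squared with at most $Kd$ degrees of freedom. The entries in the upper off-diagonal blocks of $\Lambda_a(H)$ are coordinates orthogonal to $T_a$, so they remain independent standard normals.

For a symmetric $n\times n$ matrix with independent centered Gaussian entries of variance at most $1$, [19, Theorem 1.1] bounds the expected norm by $(1+\epsilon)2\sigma+O_\epsilon(\sqrt{\log n})$. Here $\sigma^2$ is the largest row sum of variances, which for us is $(K-1)(d-1)$. By Gaussian concentration, $a$ is good with probability $1-e^{-\Omega(d)}$ under this law.

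Thus $\mathbb E\int_{\rm bad}L_a\,da=e^{-\Omega(d)}$. By Markov's inequality, bad atoms have total weight $e^{-\Omega(d)}$ with probability tending to one.

The same argument with $\gamma'$, together with $Z=1+o_P(1)$, produces a good atom at that level. Hence, with probability tending to one,
$$\|H\|_{\rm sp}\ge\gamma'\sqrt d-d\eta. \tag{4}$$

**Step 2: good atoms span robustly.** The critical space is
$$\mathcal V=\{B:H_{(k)}B_{(k)}^\top\text{ is symmetric for all }k\}.$$
It contains $H$ and has dimension at least $N$. On $\mathcal V$, the sum in (3) is nonnegative.

For large $d$ we can therefore fix an $H$ satisfying Step 1, $|H|\le2\sqrt D$ and $Z=1+o(1)$, such that all $B\in\mathcal V\cap H^\perp$ obey
$$S(B,B)-\mu(B)^2\ge|B|^2/2,\qquad|\mu(B)|=O(|B|).$$
For such $B$ and any real $c$,
$$\int L_a\big(\sqrt D\langle B,a\rangle+c\big)^2da=S(B,B)-\mu(B)^2+(c+\mu(B))^2+(Z-1)c^2=\Omega(|B|^2+c^2).$$
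Bad atoms contribute only $o(|B|^2+c^2)$. So some good atom makes the squared expression $\Omega(|B|^2+c^2)$.

Write any $B'\in\mathcal V$ as $B+sH/|H|$, and take $c=sE\sqrt D/|H|$. Then $|c|\ge|s|$. On good atoms, $\sqrt D\langle B',a\rangle$ differs from $\sqrt D\langle B,a\rangle+c$ by at most $|c|d\eta/E$. Consequently,
$$\max_{a\text{ good}}|\langle B',a\rangle|\ge|B'|/D\qquad(B'\in\mathcal V). \tag{5}$$

Fix an $N$-dimensional subspace $\mathcal V_0\subseteq\mathcal V$. Choose good atoms $a_1,\dots,a_N$ whose projections onto $\mathcal V_0$ have the largest absolute determinant, which is nonzero by (5). By Cramer's rule, the projection of any good atom is a combination of these with coefficients in $[-1,1]$. So (5) gives $\sum_i|\langle B,a_i\rangle|\ge|B|/D$ on $\mathcal V_0$. The map $T:\mathcal V_0\to\mathbb R^N$, $B\mapsto(\langle B,a_i\rangle)_i$, therefore satisfies $\|T^{-1}\|\le D^{3/2}$.

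**Step 3: equalizing the heights.** Using the charts (1), define for $B\in\mathcal V_0$
$$\Psi(B,v^1,\dots,v^N)=\Big(\big(\langle H+B,a_i(v^i)\rangle-E\big)_i,\ \big(\nabla_{v^i}\langle H+B,a_i(v^i)\rangle\big)_i\Big).$$
Its domain and target have equal dimension, and $|\Psi(0)|\le\sqrt N\,d\eta\le D^{-9}$. Its derivative is
$$\Psi'(0)=\begin{pmatrix}T&T_1\\T_2&T_3\end{pmatrix},\qquad\|T_1\|\le d\eta,\quad\|T_2\|\le\sqrt N.$$
The matrix $T_3$ is block diagonal, and $T_3\preceq-I$ by (2) and goodness. Inverting the block triangular part and treating $T_1$ as a perturbation gives $\|\Psi'(0)^{-1}\|=O(D^2)$.

On the unit ball, the first three derivatives of (1) have operator norm $O(1)$. So $\Psi'$ is $O(\sqrt D)$-Lipschitz there. The map $\zeta\mapsto\zeta-\Psi'(0)^{-1}\Psi(\zeta)$ is thus a contraction of the ball of radius $D^{-6}$ into itself. Its fixed point is a zero of $\Psi$.

At that point, $\Psi'$ differs from $\Psi'(0)$ by $O(D^{-5})$. Its upper left block remains invertible, so the atoms $a_i(v^i)$ are linearly independent. Its lower right block remains negative definite, so they are peaks of $H+B$ of height $E$. Finally, (4) gives $\|(H+B)/E\|_{\rm sp}>1$. The tensor $(H+B)/E$ proves Theorem 4. ∎

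## C Truncating the Hermite Expansion

Let $L_{a,j}$ be the degree-$j$ Hermite component of $L_a$. We show that the components of $Z,\mu,S$ of degree above $15K$ have total Frobenius norm $o_P(1)$. Put $\Phi_j(a,b)=\mathbb E[L_{a,j}L_{b,j}]$. It suffices to prove
$$\iint\Big|\sum_{j>15K}\Phi_j(a,b)\Big|\,da\,db=O(D^{-3}), \tag{6}$$
since each of the three second moments is at most $D^2$ times this integral.

**An exact formula.** Let $a=\bigotimes x_k$ and $b=\bigotimes y_k$. Write $y_k=q_kx_k+s_kx_k'$, with $x_k'$ a unit vector orthogonal to $x_k$. Put
$$Q=\prod_kq_k,\qquad r_k=\prod_{j\ne k}q_j.$$
We ignore null sets of $q$.

Take the orthonormal basis of $T_a$ consisting of $e_0=a$, the $K$ tensors obtained by replacing one $x_k$ by $x_k'$, and the remaining replacements of one $x_k$ by a vector orthogonal to both. Carry this basis to $T_b$ by the reflections exchanging $x_k$ and $y_k$. The cross Gram matrix is symmetric, has norm at most one, and equals $\Sigma=C\oplus\bigoplus_kr_kI_{d-2}$, where
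$$C=Q\big(ww^\top-\operatorname{diag}(0,q_1^{-2},\dots,q_K^{-2})\big),\qquad w=(1,s_1/q_1,\dots,s_K/q_K).$$

In one dimension, let $L$ be the density of $\mathcal N(h,1-\tau)$ relative to $\mathcal N(0,1)$. For standard normals $X,Y$ of correlation $c$, a Gaussian integral gives
$$\mathbb E[L(X)L(Y)]=(1-\tau^2c^2)^{-1/2}\exp\big(h^2c/(1+\tau c)\big).$$
Apply this in an eigenbasis of $\Sigma$ to two copies of $H$ with correlation $z$. Mehler's formula yields
$$\Phi(z):=\sum_jz^j\Phi_j=\det(I-\tau^2z^2\Sigma^2)^{-1/2}\exp\big(E^2e_0^\top zC(I+\tau zC)^{-1}e_0\big). \tag{7}$$

Define
$$g(q)=1-e_0^\top(I+\tau C)^{-1}e_0,\qquad\psi(q)=\frac12\sum_k\log\frac{1-\tau^2r_k^2}{1-q_k^2}.$$

**Lemma 4.** *There is $\gamma_1>2\sqrt{K-1}$, depending only on $K$, such that for all $\tau\in(0,1)$ and almost all $q\in(-1,1)^K$,*
$$\psi(q)\ge\tfrac14\max_kq_k^2\qquad\text{and}\qquad\psi(q)\ge\gamma_1^2\,g(q).$$

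*Proof.* With cyclic indices,
$$2\psi\ge\sum_k\log\frac{1-r_k^2}{1-q_{k+1}^2},$$
and every term is nonnegative. When $q_{k+1}^2$ is largest, $r_k^2\le q_{k+1}^4$, so that term is at least $\log(1+q_{k+1}^2)\ge q_{k+1}^2/2$. This proves the first bound.

For the second, put $p=\tau Q$ and $\Delta=\operatorname{diag}(1,1-p/q_1^2,\dots,1-p/q_K^2)$. Then $I+\tau C=\Delta+pww^\top$ is positive definite. The rank-one update formulas give
$$g=\frac p\nu,\qquad\nu=1+p+p\sum_k\frac{1-q_k^2}{q_k^2-p},\qquad\nu\det\Delta>0.$$
If $p<0$, then $\Delta\succ0$ and $g<0$. If $p>0$, at most one index has $q_k^2<p$, because $q_k^2q_l^2>p^2$ for $k\ne l$. If there is such an index, then $\det\Delta<0$ and again $g<0$. So we may assume $0<p<\min_kq_k^2$.

Put
$$\bar q=Q^{1/K},\qquad u=\tau\bar q^{K-2},\qquad y=\frac{\bar q^2(1-u^2)}{1-\bar q^2}.$$
The function $(1-e^x)/(e^x-p)$ is convex where $e^x>p$. Jensen's inequality gives $\nu\ge1+u\bar q^2+Ku(1-\bar q^2)/(1-u)$, which rearranges to
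$$g\le\tilde g(u,y):=\frac{uy}{(1+u)(1+y+(K-1)u)}. \tag{8}$$

Next let $\rho_k=|r_k|^{2/(K-1)}$ and $\varphi(\rho)=(1-\tau^2\rho^{K-1})/(1-\rho)$. Applying AM-GM twice gives $\prod_{j\ne k}(1-q_j^2)^{1/(K-1)}\le1-\rho_k$. Hence $2\psi\ge\sum_k\log\varphi(\rho_k)$. Since $\varphi$ has nonnegative Taylor coefficients, $\log\varphi(e^x)$ is convex. The $\rho_k$ have geometric mean $\bar q^2$, so
$$\psi\ge\tfrac K2\log\varphi(\bar q^2)=\tfrac K2\log(1+y). \tag{9}$$

For $u\in[0,1]$ and $y\ge0$, the inequality $(1+y+(K-1)u)^2\ge4(1+y)(K-1)u$ gives
$$4(K-1)\,\partial_y\tilde g=\frac{4(K-1)u\,(1+(K-1)u)}{(1+u)(1+y+(K-1)u)^2}\le\frac{1+(K-1)u}{(1+u)(1+y)}\le\frac K{2(1+y)}.$$
Equality throughout requires $u=1$ and $y=K-2>0$. Thus the ratio
$$\frac{4(K-1)\,\tilde g(u,y)}{\frac K2\log(1+y)}$$
is below one for $y>0$, and extends continuously to $y=0$ with values below one. It tends to zero uniformly as $y\to\infty$, since $\tilde g\le1$. By compactness its supremum is below one. Combining this with (8) and (9) finishes the proof. ∎

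**Proof of (6).** We use this $\gamma_1$ in Lemma 3, and split the integral in two.

First suppose $\max_k|q_k|>d^{-2/5}$. The density of $q$ is at most $d^{K/2}\prod_k(1-q_k^2)^{(d-3)/2}$. By (7), Lemma 4 and $\gamma<\gamma_1$, its product with $\Phi(1)$ is at most
$$d^{K/2}\eta^{-(2K+1)}\exp\big(-(d-3)\psi+\gamma^2d\,g/\tau\big)\le e^{-\Omega(d^{1/5})}.$$
This region also has probability $e^{-\Omega(d^{1/5})}$. For $j\le15K$ we have $|\Phi_j|\le\mathbb EL_{a,j}^2=d^{O(1)}$, as the explicit form of $L_{a,j}$ in Appendix D shows. So the region contributes less than any power of $1/d$ to (6).

Now suppose $\max_k|q_k|\le d^{-2/5}$. Since $K\ge3$,
$$|Q|\le d^{-6/5},\qquad|r_k|+|Ce_0|=O(d^{-4/5}),\qquad\|C\|=O(d^{-2/5}).$$
For complex $|z|\le d^{1/5}$, we get $|z|^2\operatorname{tr}\Sigma^2=o(1)$. The exponent in (7) equals
$$E^2\big(zQ-\tau z^2(Ce_0)^\top(I+\tau zC)^{-1}Ce_0\big)=O(1).$$
Thus $\Phi$ is analytic and $O(1)$ on this disc. Cauchy's estimate gives $|\Phi_j|=O(d^{-j/5})$ uniformly in $j$. Summing over $j>15K$ proves (6). ∎

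## D Low-Degree Terms and Proof of Lemma 3

For a homogeneous polynomial $p(Y)$ of degree $j$, let $:\!p\!:$ be its Wick ordering, that is, the degree-$j$ Hermite component of $p(H)$. We use three standard facts [20].

1. $\mathbb E[:\!p\!:e^{\langle Y,H\rangle-|Y|^2/2}]=p(Y)$.
2. $\mathbb E(:\!p\!:)^2$ is at most $j!$ times the squared norm of any coefficient tensor of $p$.
3. A product $:\!p\!:\,:\!p'\!:$ is the sum of the Wick-ordered contractions over all partial matchings between the arguments of $p$ and those of $p'$. The empty matching gives $:\!pp'\!:$.

By the first fact, $L_{a,j}$ is the Wick ordering of the degree-$j$ part of
$$\exp\big(E\langle Y,a\rangle-\tau|P_aY|^2/2\big).$$
This part is $1/j!$ times a sum over partitions of $\{1,\dots,j\}$ into singletons and pairs. A singleton contributes $E\langle Y,a\rangle$. A pair contributes
$$-\tau|P_aY|^2=-\tau\sum_k|Y(x_{-k})|^2+\tau(K-1)\langle Y,a\rangle^2, \tag{10}$$
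where $Y(x_{-k})$ is $Y$ contracted with every $x_l$ except $x_k$.

**Diagrams.** A *diagram* $\Gamma$ has $j$ labeled inner vertices carrying $Y$, and $\beta\in\{0,1,2\}$ outer vertices carrying $B,B'$. For each color $k\le K$, it has a perfect matching of all its vertices. Its value is obtained by contracting mode-$k$ indices along the edges of color $k$. Put
$$\widehat\Gamma=d^{-j(K-1)/2}:\!\Gamma\!:,\qquad\omega(\Gamma)=\sum_{\mathcal M}\gamma^{j-2|\mathcal M|}(-\tau)^{|\mathcal M|},$$
where $\mathcal M$ ranges over sets of vertex-disjoint edges between inner vertices. The weight $\omega$ is multiplicative over connected components.

On the sphere, odd moments vanish, and $\int x^{\otimes2n}dx$ is the sum of all pairing tensors divided by $d(d+2)\cdots(d+2n-2)$. It follows that, for $j\le15K$, the degree-$j$ component of $Z$, $\mu$ or $S$ (for $\beta=0,1,2$ respectively) is
$$\frac1{j!}\sum_\Gamma\big(\omega(\Gamma)+O(1/d)\big)\widehat\Gamma. \tag{11}$$
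Indeed, suppose $h$ pairs use the first sum in (10) and all other inner vertices are singletons. These pairs supply $h$ edges, and each other edge costs $d^{-1}(1+O(1/d))$. The total power of $d$ is
$$\frac{K\beta}2+\frac{j-2h}2-\Big(\frac{K(j+\beta)}2-h\Big)=-\frac{j(K-1)}2.$$
Each use of the last term in (10) loses a further factor of $d$.

**Two norm bounds.** The coefficient tensor of $\Gamma$ has $d^{K(j+\beta)/2}$ entries equal to one, and the rest are zero. Hence
$$(\mathbb E|\widehat\Gamma|^2)^{1/2}=O\big(d^{K\beta/4-j(K-2)/4}\big). \tag{12}$$

For $\beta=2$, let $\kappa$ be the least number of edges in a cut separating the outer vertices. With $\tilde O$ hiding logarithms, we claim
$$\mathbb E\|\widehat\Gamma\|=\tilde O\big(d^{(K-\kappa)/2-j(K-2)/4}\big). \tag{13}$$
This is immediate for $j=0$. Otherwise write $H=j^{-1/2}\sum_iH_i$, with independent standard Gaussian $H_i$. Then
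$$\mathbb E[H_1\otimes\cdots\otimes H_j\mid H]=j^{-j/2}:\!H^{\otimes j}\!:.$$
By Jensen's inequality we may place independent tensors at the inner vertices, at a constant cost.

The iterated noncommutative Khintchine inequality [21, Theorem 2.4] bounds the expected norm of the resulting matrix by $O(\log^{j/2}d)$ times the largest norm of certain flattenings of the coefficient tensor. These assign each vertex to the rows or the columns, with the outer vertices on opposite sides. Such a flattening is a Kronecker product over edges. A cut edge contributes norm $1$, and an uncut edge contributes $\sqrt d$. This proves (13).

In particular, the bound (13) is always $\tilde O(d)$. Also, a cut with an odd number of vertices on each side meets every color, while any other cut meets each color an even number of times. So $\kappa\ne1$.

**The terms $Z$ and $\mu$.** By (12) and Appendix C, $Z=1+o_P(1)$.

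For $\mu$ only odd $j$ occur, and $j\ge5$ is negligible by (12). The term $j=1$ and the disconnected terms with $j=3$ are multiples of $\langle H,B\rangle$. The latter holds because $\langle Y,B\rangle|Y|^2$ has Wick ordering $\langle H,B\rangle(|H|^2-D-2)$. Therefore, uniformly over unit $B\perp H$,
$$\mu(B)=\ :\!\chi_B\!:+\,o_P(1),\qquad\chi_B=\frac{d^{-3(K-1)/2}}{3!}\sum_{\substack{\Gamma\text{ connected}\\j=3,\ \beta=1}}\omega(\Gamma)\,\Gamma. \tag{14}$$
By (12), the linear form $B\mapsto\ :\!\chi_B\!:$ has norm $O_P(1)$.

**The term $S$.** Only even $j$ occur, and $j=0$ contributes $\langle B,B'\rangle$. By (13), every diagram with $j\ge2$ is negligible unless $j=\kappa=2$, or $\kappa=0$ and $j\le6$. This leaves three cases.

*Case 1: $j=\kappa=2$.* Here $K-1$ colors join $B$ to one inner vertex and $B'$ to the other. The remaining color $k$ uses one of the other two matchings. At $B=B'$, these give $d^{K-1}|M_k|^2$ with weight $\gamma^2-\tau$, and $d^{K-1}\operatorname{tr}(M_k^2)$ with weight $\gamma^2$. Each has two labelings, which cancels the $2!$ in (11).

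Wick ordering subtracts expectations, which are $O(d^{2-K})$ after normalization. The $O(1/d)$ errors in the weights are negligible by (13). This case gives the sum in (3).

*Case 2: $\kappa=0$, and an outer vertex lies in a component of size two.* Say $\Gamma=\langle Y,B\rangle\,p(Y,B')$. The product formula gives
$$:\!\Gamma\!:\ =\langle H,B\rangle:\!p\!:-:\!\partial_Bp\!:,$$
where $\partial_B$ differentiates in $Y$ along $B$. The first term vanishes for $B\perp H$. The second is a sum of $j-1$ diagrams with $j-2$ inner vertices. So the restriction of $\widehat\Gamma$ to $H^\perp$ has expected norm $d^{-(K-1)}\tilde O(d)=o(1)$.

*Case 3: the remaining diagrams with $\kappa=0$.* Components have even size, so $j=6$ and there are exactly two components, each with three inner vertices. By (13), the errors in the weights are negligible. Since $\omega$ is multiplicative and $\binom63/6!=1/(3!)^2$, these diagrams sum to $:\!\chi_B\chi_{B'}\!:+\,o_P(1)$.

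We compare this with $:\!\chi_B\!:\,:\!\chi_{B'}\!:$. The difference consists of contractions of $c\in\{1,2,3\}$ pairs of inner vertices across the two components. Each yields a diagram with $6-2c$ inner vertices, times a factor $d$ for every closed loop of one color. Such a loop passes through exactly two contracted pairs, so:

- for $c=1$ there are no loops;
- for $c=2$ there are at most $K-1$, since two vertices joined in all colors would form their own component;
- for $c=3$ there are at most $K$.

In each case there are at most $(c-1)(K-1)$ loops. Each contraction therefore has expected norm at most
$$d^{-c(K-1)+(c-1)(K-1)}\,\tilde O(d)=\tilde O(d^{2-K})=o(1).$$
By (14), Case 3 contributes $\mu(B)\mu(B')+o_P(1)$ on $H^\perp$.

There are $O(1)$ diagrams of degree at most $15K$, and all errors were bounded in operator norm. Adding the three cases and the remainder from Appendix C proves (3) uniformly in $B$, and completes the proof of Lemma 3. ∎
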